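# HOW DEEP MUST RELATIONS GO: AN EXACT CRITERION FOR LEARNING FACTORS FROM TYPED RELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed relation keeps some latent factors fixed and lets the others vary. Pairs drawn from $T$ such relations are known to identify as many as $\binom{T}{\lfloor T/2\rfloor}$ factors, provided that observations are noiseless and computation is unlimited. We determine exactly what survives when either condition is dropped. The answer in both cases is the *isolation depth* of a factor: the least number of types whose composition keeps that factor and no other. For relational data whose paths carry at most $L$ types, we prove that three statements are equivalent: the factor has isolation depth at most $L$; it is identifiable under arbitrary unknown observation noise; and it is efficiently learnable whenever direct supervision makes it so. The last equivalence assumes the hardness of learning with errors. Consequently, $T$ types support exactly $\binom{T}{\min\{L,\lfloor T/2\rfloor\}}$ factors, which for pairs is only $T$. In particular, there are smooth injective generators whose factors are all identifiable from pairs and easy to learn from labels, but from whose pairs no efficient method learns any factor. Multi-hop walks through the same relations recover them all.

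## 1 INTRODUCTION

Latent factors cannot in general be recovered from unlabeled samples (Locatello et al., 2019), but they can be recovered from pairs that share some of them (Shu et al., 2020; Locatello et al., 2020). Anonymous (2027) describe how this depends on the available relation types. Each factor has a *signature*, the set of types that vary it. Sparsity identifies every factor when no signature contains another, so about $\log_2K$ types suffice for $K$ factors.

That result compares exact, invertible explanations of the data. Patient records and social profiles, its motivating examples, are neither exact nor invertible. A learner must also find the explanation in reasonable time. We therefore ask: *which factors do typed relations still reveal when observations are noisy or computation is bounded?*

The starting observation is that *a walk through several relations can reveal what no collection of pairs does*. Take four types and six independent standard Gaussian factors $z_{ab}$, where $z_{ab}$ is redrawn by types $a$ and $b$. This is the antichain design tested by Anonymous (2027). Compare two observation models:

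$$x=z_{12}+z_{34},\qquad \hat x=z_{13}+z_{24}.\tag{1}$$

Every type keeps one summand of each, so the two models have the same pair distributions. Yet $z_{12}$ explains half the variance of $x$ and is independent of $\hat x$. Now follow an edge of type 3 and then one of type 4. Only $z_{12}$ survives, and the endpoints have covariance 1 in the first model and 0 in the second.

We show that such an ambiguity exists for every factor that the available walks do not isolate. We also show that it persists, for efficient learners, when the generator is injective. Informally:

> **Suppose** each path in the observed relation graph carries at most $L$ types.
>
> **Then** a factor is guaranteed to be recoverable, under unknown noise or in polynomial time relative to direct supervision, exactly when it is the only factor kept by some set of at most $L$ types.

Our contributions are the following.

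1. Section 3 proves this criterion for every design, factor and depth (Theorems 3.2 and 3.3). The computational lower bound holds in the model of Anonymous (2027) and applies to all efficient learners.
2. We derive the exact number of factors that $T$ types support at each depth (Corollary 3.5). It rises from $T$ for pairs to the known exponential capacity at depth $\lfloor T/2\rfloor$.
3. Section 4 establishes the same capacity, up to $1+o(1)$ in the exponent, for binary factors with ordinary labels as the benchmark.

**Related Work.** Shu et al. (2020), von Kügelgen et al. (2021) and Yao et al. (2024) identify shared blocks of factors or their intersections, and Lachapelle et al. (2026) characterize the mixing left by sparsity. These results assume invertible mixing and do not bound running time. Lee et al. (2026) obtain finite-sample guarantees from logarithmically many environments under linear mixing. Zhou et al. (2026) derive the hardness of finding invariant subspaces from a hard supervised problem. In our instances the supervised problem is easy, as in the separation of reinforcement learning from regression by Golowich et al. (2024). To our knowledge, no earlier work characterizes the relational depth needed under noise or bounded computation. Appendix A credits the tools we use.

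## 2 PRELIMINARIES

**Notation.** Write $[K]=\{1,\dots,K\}$, and let $\Phi$ be the standard normal distribution function. There are $K\ge2$ factors and $T$ types, and $L\ge1$. A *design* $B$ assigns to each factor $r$ the signature $S_r\subseteq[T]$ of types that vary it. A quantity is *negligible* if it is $n^{-\omega(1)}$ in the size parameter $n$.

**Definition 2.1 (Latent model).** *The factors are $z\sim\mathcal N(0,I_K)$, and the observation $x\in\mathbb R^D$ is drawn from a Markov kernel $Q(\cdot\mid z)$. The model is noiseless if $x=f(z)$ for an injective $C^1$ generator $f$.*

**Definition 2.2 (Typed forest).** *A typed forest is a finite forest with a type on each edge. Each root receives an independent latent vector. Across an edge of type $\tau$, the factors with $\tau\in S_r$ are redrawn independently and the rest are copied. Each vertex $i$ then independently emits $x^i\sim Q(\cdot\mid z^i)$. The depth of the forest is the largest number of distinct types on a path.*

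This applies the pair mechanism of Anonymous (2027, Eq. 44) to every edge. Independent pairs have depth 1, stars have depth at most 2, and $L$-step walks have depth at most $L$. For $J\subseteq[T]$, define the *shared set*

$$A_J=\{r\in[K]:S_r\cap J=\varnothing\}.$$

Put $A_{ij}=A_J$ if $J$ is the set of types on the path from $i$ to $j$, and $A_{ij}=\varnothing$ if there is no such path. Then $z^i_r=z^j_r$ when $r\in A_{ij}$, and the two are independent otherwise.

Under noise, the target is the joint law of the observation and a factor, up to relabeling the factor. Let $Q_r(\cdot\mid a)$ be the law of $x$ given $z_r=a$.

**Definition 2.3 (Identifiability under noise).** *Factor $r$ is identifiable under noise at depth $L$ if any two kernels that induce the same observation law on every forest of depth at most $L$ also give the same distribution to the random measure $Q_r(\cdot\mid z_r)$.*

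If $a\mapsto Q_r(\cdot\mid a)$ is injective for both kernels, their posteriors for $z_r$ then agree up to an almost-everywhere bijection. For noiseless models this is the almost-everywhere form of factor-wise identifiability.

For computation, an *ensemble* is a sequence of distributions over noiseless generators with $D=\mathrm{poly}(n)$. Probabilities include the draw of the generator.

**Definition 2.4 (Efficient learning).** *An efficient learner consists, for each $n$, of a typed forest and a randomized circuit, both of size $\mathrm{poly}(n)$. The circuit reads polynomially many digits of the observations and outputs a circuit $h:\mathbb R^D\to[-1,1]$. Let*

$$\mathrm{corr}_r(h)=\big|\mathbb E_z[h(f(z))\,z_r]\big|.$$

*The learner learns factor $r$ if $\mathrm{corr}_r(h)\ge1/2$ with probability at least $2/3$ for all large $n$.*

A factor-wise identified representation meets this target, since thresholding the relevant coordinate at its median gives $\sqrt{2/\pi}$.

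Some generators are hard to invert under any supervision, so we need a benchmark. A *dedicated pair* for $r$ consists of two observations that share $z_r$ and have all other factors independent. It supervises $r$ directly without fixing a scale for its values. Our lower bounds also hold against ordinary labels.

**Assumption 2.5 (Learning with errors).** *Let $v$ be uniform in $\{\pm1\}^n$. Let the $\alpha_j$ be uniform in $[0,1)^n$ and let $e_j\sim\mathcal N(0,n^{-6})$, all independent. Polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(\alpha_j,\langle\alpha_j,v\rangle+e_j\bmod1)$, given to polynomial precision, from uniform ones.*

This is the problem of Regev (2009) with sign secrets and inverse-polynomial noise; see Micciancio (2018) and Gupte et al. (2022) for its relation to the standard form. It implies one-way functions, and hence pseudorandom functions and permutations. These are efficiently computable keyed maps that efficient oracle circuits cannot distinguish from random ones (Goldreich, 2001, Chapter 3).

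## 3 IDENTIFIABILITY AND LEARNABILITY AT BOUNDED DEPTH

In this section the design is fixed and known to the learner.

### 3.1 From Signatures to Isolation Depth

**Definition 3.1 (Isolation depth).** *A set of types $J$ isolates $r$ if $A_J=\{r\}$. The isolation depth $d(r)$ is the least size of such a set, or $\infty$ if there is none.*

The smallest shared set containing $r$ is $A_{[T]\setminus S_r}=\{s:S_s\subseteq S_r\}$. The antichain condition of Anonymous (2027) therefore says exactly that every $d(r)$ is finite. The value of $d(r)$ plays no role in their theory.

### 3.2 Only Isolated Factors Are Guaranteed

**Theorem 3.2 (Isolation criterion).** *Fix a design, a factor $r$ and a depth $L$. Forms 1 and 2 below are equivalent, and they imply Form 3. Under Assumption 2.5, all three are equivalent.*

- ***Form 1.*** $d(r)\le L$.
- ***Form 2.*** *Factor $r$ is identifiable under noise at depth $L$.*
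- ***Form 3.*** *For every ensemble, if $r$ is efficiently learnable from dedicated pairs, then it is efficiently learnable from forests of depth at most $L$.*

The implication from Form 3 to Form 1 follows from a stronger separation, in which one ensemble hides all unisolated factors at once.

**Theorem 3.3 (Identifiable but unlearnable factors).** *Under Assumption 2.5, for every design and every $L$ there is an ensemble of injective $C^\infty$ generators with the following properties.*

1. *For each $r$, a polynomial-time algorithm given either labeled samples $(x,z_r)$ or dedicated pairs for $r$ outputs a predictor of $z_r$. Its error on a fresh sample exceeds $1/n$ with negligible probability.*
2. *For each $r$ with $d(r)>L$, every efficient learner using forests of depth at most $L$ has $\mathrm{corr}_r(h)\le3/n$, except with negligible probability.*

**Remark 3.4 (Proof Sketch).** *A walk through an isolating set produces a dedicated pair, which gives the positive directions. For the converses, attach to each shared set $U$ a Gaussian variable that is redrawn whenever any factor in $U$ changes. By Möbius inversion, the variances can be adjusted to cancel the effect of an unisolated factor on every observable covariance. This refutes Form 2.*

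*For Theorem 3.3, the factor is placed along a secret direction $v$ and is also encrypted under $v$. Direct supervision exposes $v$, whereas the cancellation removes it from all covariances at depth $L$. The difficulty is that, given what the learner sees, the encrypted values depend on their own key. Gaussian conditioning shows that this dependence is affine, which the encryption tolerates. Pseudorandomness then turns the noisy model into a smooth injective one. Full proofs are in Appendices B–D.*

Part 2 covers every polynomial-time method trained on independent pairs, including masked autoencoders and contrastive objectives. It also covers methods that use a large graph only through estimated expectations over patterns of depth at most $L$, since disjoint copies of a pattern provide such estimates.

### 3.3 Capacity from Isolation Depth

**Table 1:** Four antichain designs. Noiseless pairs identify every factor in each of them.

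| Design | Factors $K$ | Isolation depth |
|---|---|---|
| Each type keeps one factor | $T$ | $1$ |
| The design in Eq. (1), with $T=4$ | $6$ | $2$ |
| All signatures of size $T-\ell$, where $1\le\ell<T$ | $\binom T\ell$ | $\ell$ |
| Each type varies one factor | $T$ | $K-1$ |

The third row shows that the hierarchy is strict. Every factor is guaranteed at depth $\ell$, and none at depth $\ell-1$. The last row shows that the familiar protocol of changing one factor at a time needs long walks.

**Corollary 3.5 (Capacity at depth $L$).** *Some design with $T$ types and $K$ factors satisfies Form 2 for every factor if and only if*

$$K\le\binom{T}{\min\{L,\lfloor T/2\rfloor\}}.$$

*Under Assumption 2.5, the same holds for Form 3.*

The proof is in Appendix E. For example, twenty types support 20 factors through pairs, 190 through two-step walks, and 184,756 through ten-step walks. The last number is the capacity in Proposition 3.7 of Anonymous (2027).

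## 4 LEARNING REPRESENTATIONS FROM WALKS

Theorem 3.3 fixes $K$ and uses the unlimited precision of real factors. We now let $K$ grow and take the factors to be independent and uniform on $[q]$, with $q\ge2$. The benchmark is learning from labels.

**Replacing labels by walks.** A *label query* specifies $r$ and a function $\varphi:\mathbb R^D\times[q]\to[-1,1]$, and asks for $\mathbb E\,\varphi(x,z_r)$ to within a tolerance $\gamma$ (Kearns, 1998). Such queries express gradient training on sums of per-factor losses with bounded gradients. The next two elementary propositions give the upper bound. Both hold for every observation kernel.

**Proposition 4.1 (Simulating labels).** *Suppose an isolating set of size at most $L$ is given for each factor. Any $N$ adaptive label queries can be answered from a forest with at most $L$ types per tree, using $\mathrm{poly}(K,L,q,N,1/\gamma,\log(1/\delta))$ vertices, operations and query evaluations. With probability at least $1-\delta$, there are permutations $\pi_r$ of $[q]$ such that every answer is within $\gamma$ of $\mathbb E\,\varphi(x,\pi_r(z_r))$.*

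**Finding the design.** Call a classifier $h:\mathbb R^D\to[q]$ *$\epsilon$-accurate for $r$* if $\Pr[h(x)\ne\pi(z_r)]\le\epsilon$ for some permutation $\pi$.

**Proposition 4.2 (Selection).** *Suppose the signatures form an antichain and $\epsilon\le1/(20qT)$. Let $\mathcal G$ be a finite list containing an $\epsilon$-accurate classifier for every factor. From $O(\epsilon^{-2}\log(qT|\mathcal G|/\delta))$ fresh pairs per type, one can find $K$, the signatures, and a $4T\epsilon$-accurate classifier for each factor, with probability at least $1-\delta$. The cost is polynomial in $|\mathcal G|$ and the number of pairs.*

Suppose every $d(r)\le L$, and one algorithm learns any factor from its own label queries under any relabeling. Run it through Proposition 4.1, with its time capped, for every $J$ with $1\le|J|\le L$. Then select among the outputs. This needs neither the design nor a sparsity budget.

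**A matching lower bound.** For $q=2$, write the factor values as $\pm1$ and measure efficiency in $K$.

**Theorem 4.3 (Binary factors).** *Suppose Assumption 2.5 holds, and fix $\epsilon>0$. Take any sequence of designs and depths with $K\to\infty$ and*

$$\sum_{j\le L}\binom Tj\le K^{1-\epsilon}.$$

*There is an ensemble of injective generators on $\{\pm1\}^K$ with the following properties.*

1. *An efficient learner decodes every factor exactly from $K$ label queries of tolerance $1/(3K)$, under any relabeling of the values.*
2. *Every efficient learner using forests with at most $L$ types per tree has $\mathrm{corr}_r(h)\le3K^{-\epsilon/4}$ for all $r$, except with negligible probability.*

Proofs are in Appendices F–H. For $L\le T/2$, Proposition 4.1 and Theorem 4.3 place the capacity at $\binom TL^{1+o(1)}$.

For antichain designs the obstruction is purely computational. The decoders of the hard ensemble form a list of size $2^{O(K)}$. By Proposition 4.2, exhaustive search recovers every factor from polynomially many pairs.

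## 5 DISCUSSION AND LIMITATIONS

For noiseless identification, an antichain of signatures makes pairs sufficient. Under unknown noise or bounded computation, the guarantee depends on how the relations compose. Splitting a relation graph into independent pairs can then reduce the number of guaranteed factors from exponential to linear in $T$.

**Limitations.** The lower bounds concern worst-case generators, so pairs may suffice for restricted classes. The smooth generators in Theorem 3.3 have very large derivatives. The general counterexample to Form 2 is only Borel measurable, although Eq. (1) is linear. The positive results assume independent factors and exact redrawing. For continuous factors they match dedicated pairs, and we do not claim that they match real-valued labels. We report no experiments.

## A COMPARISON WITH EARLIER TECHNIQUES

The positive directions rest on familiar ideas. Intersections of shared sets appear in Shu et al. (2020) and Yao et al. (2024). Composing relations underlies alternating diffusion (Lederman & Talmon, 2018) and meta-path embeddings (Dong et al., 2017). Samples with a common hidden class serve as supervision in Blum & Mitchell (1998), Bao et al. (2018) and Vandermeulen & Scott (2019).

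Our main contribution is the converse: nothing short of composition gives a general guarantee. Its proof uses Möbius inversion of variance components (Speed, 1987), hiding a direction by matching covariances (as in Diakonikolas et al., 2017), and the security of encryptions of affine functions of the key (Applebaum et al., 2009). The counting step in Appendix H is the usual coin-weighing argument (Erdős & Rényi, 1963).

## B TWO LEMMAS

Let $\mathcal U=\{A_J:|J|\le L\}\setminus\{\varnothing\}$. It contains $A_\varnothing=[K]$, and it contains $\{r\}$ exactly when $d(r)\le L$. On a forest of depth at most $L$, every $A_{ij}$ lies in $\mathcal U\cup\{\varnothing\}$.

**Lemma B.1 (Cancelling weights).** *For every $H\subseteq[K]$ there are integers $(w_U)_{U\in\mathcal U}$ such that*

$$\sum_{U\in\mathcal U,\ U\subseteq A}w_U=|A\cap H|\qquad\text{for all }A\in\mathcal U\cup\{\varnothing\}.\tag{2}$$

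*Proof.* In order of increasing size, set $w_A=|A\cap H|-\sum_{U\in\mathcal U,\,U\subsetneq A}w_U$. For $A=\varnothing$, both sides vanish. □

Write $\lfloor y\rfloor_n$ for $y$ clipped to $[-2^n,2^n]$ and rounded down to a multiple of $2^{-n}$, coordinatewise. Residues modulo 1 are represented in $[0,1)$ unless stated otherwise. The next lemma is the argument of Applebaum et al. (2009) in the form we need.

**Lemma B.2 (Affine messages).** *Suppose Assumption 2.5 holds. Let $(W,(a_j,b_j)_{j\le N})$ be independent of $v$, where $N=\mathrm{poly}(n)$, $W$ is a string of polynomial length, $a_j\in\mathbb R^n$ and $b_j\in\mathbb R$. With fresh $\alpha_j,e_j$, put*

$$\beta_j=\langle\alpha_j,v\rangle+e_j+\langle a_j,v\rangle+b_j\bmod1.$$

*Then $(W,(\lfloor\alpha_j\rfloor_n,\lfloor\beta_j\rfloor_n)_j)$ is computationally indistinguishable from $W$ followed by independent uniform bits.*

*Proof.* By averaging, we may fix $(W,a,b)$ and build it into the distinguishing circuit. Given a challenge $(\alpha'_j,\beta'_j)$, set $\alpha_j=\alpha'_j-a_j$ and $\beta_j=\beta'_j+b_j$ modulo 1. Since $v$ is integral, this maps the samples of Assumption 2.5 to the stated law. It maps uniform samples to uniform samples. Each output coordinate is marginally uniform, so working with $3n$ digits gives the correct first $n$ digits except with negligible probability. □

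## C PROOF OF THEOREM 3.2

**Step 1: Form 1 implies Forms 2 and 3.** Let $J$ isolate $r$, with $|J|\le L$. A *$J$-path* uses each type of $J$ once. It keeps $z_r$ and redraws every other factor, so its ends form a dedicated pair. Disjoint $J$-paths give Form 3.

Now attach arbitrarily many $J$-paths to one root. This tree has depth $|J|$. Given $z_r$, the observations at the far ends are independent with law $Q_r(\cdot\mid z_r)$. Their empirical measure converges weakly to that law almost surely. The observation laws on finite trees therefore determine the distribution of $Q_r(\cdot\mid z_r)$, which is Form 2.

**Step 2: a Gaussian variable for each shared set.** Suppose $d(r)>L$, so that $\{r\}\notin\mathcal U$. For each factor $s$, split the binary digits of $\Phi(z_s)$ into independent uniform variables $u_{s,U}$, indexed by $U\in\mathcal U\cup\{\{r\}\}$. Outside a null set, define

$$\zeta_U(z)=\Phi^{-1}\Big(\sum_{s\in U}u_{s,U}\bmod1\Big).$$

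On any forest, the processes $(\zeta_U(z^i))_i$ for different $U$ are independent, because they use different digits.

Explore a tree from its root. An edge that varies no factor of $U$ copies $\zeta_U$. Any other edge puts a fresh uniform term into the sum, so the new value is standard Gaussian and independent of all earlier values. Hence $(\zeta_U(z^i))_i$ is a centered Gaussian process with covariance $\mathbf 1[U\subseteq A_{ij}]$.

**Step 3: Form 2 implies Form 1.** Still assuming $d(r)>L$, apply Lemma B.1 with $H=\{r\}$ and put $\lambda=\max_U|w_U|$. Consider

$$x=\zeta_{\{r\}}+\sum_{U\in\mathcal U}\sqrt{\lambda-w_U}\,\zeta_U,\qquad \hat x=\sum_{U\in\mathcal U}\sqrt\lambda\,\zeta_U.$$

Both are centered Gaussian processes on any forest. At depth at most $L$, Eq. (2) gives

$$\mathbb E[x^ix^j]=\mathbf 1[r\in A_{ij}]+\sum_{U\subseteq A_{ij}}(\lambda-w_U)=\sum_{U\subseteq A_{ij}}\lambda=\mathbb E[\hat x^i\hat x^j].$$

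So the observation laws agree.

Every $U\in\mathcal U$ contains a factor other than $r$. Given $z_r$, the variables $(\zeta_U)_{U\in\mathcal U}$ are therefore still independent standard Gaussians. Thus $\hat x$ is independent of $z_r$, whereas $\mathbb E[x\mid z_r]=\zeta_{\{r\}}$ is not constant. Form 2 fails.

**Step 4: Form 3 implies Form 1.** If $d(r)>L$, take the ensemble of Theorem 3.3. The sign of the predictor in part 1 has correlation $\sqrt{2/\pi}-o(1)$, so dedicated pairs suffice to learn $r$. By part 2, forests of depth at most $L$ do not. □

## D PROOF OF THEOREM 3.3

Let $H=\{r:d(r)>L\}$. If $H$ is empty, the identity generator works, so assume it is not. An edge that varies no factor only duplicates a noiseless observation. We contract such edges, so that $A_{ij}\ne[K]$ whenever $i\ne j$.

**Step 1: an ideal noisy model.** Take the weights of Lemma B.1 for $H$. They do not depend on $n$. Draw $v\in\{\pm1\}^n$ uniformly, and set

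$$\bar v=(1,v),\qquad\lambda=\big(1+\max_U|w_U|\big)(n+1)n^2,\qquad\Sigma_U=\lambda I_{n+1}-w_U\bar v\bar v^\top.$$

Each $\Sigma_U$ is positive definite because $\|\bar v\|^2=n+1$.

Given $v$ and a forest, let $(\xi_U^i)_i$ be centered Gaussian processes with $\mathrm{Cov}(\xi^i_U,\xi^j_U)=\mathbf 1[U\subseteq A_{ij}]\Sigma_U$. Take them independent of one another and of the factors. With fresh $\alpha^i_r,e^i_r$ as in Assumption 2.5, define

$$y^i=\bar v\sum_{r\in H}z^i_r+\sum_{U\in\mathcal U}\xi^i_U,\qquad \beta^i_r=\langle\alpha^i_r,v\rangle+e^i_r+\frac{z^i_r}{n}\bmod1\quad(r\in H).\tag{3}$$

Call $c_r=\lfloor2^{4n}\Phi(z_r)\rfloor$ the *cell* of $z_r$. The *record* $\rho^i$ is the bit string listing $\lfloor y^i\rfloor_n$, the ciphertexts $(\lfloor\alpha^i_r\rfloor_n,\lfloor\beta^i_r\rfloor_n)$ for $r\in H$, and the cells $c^i_s$ for $s\notin H$.

**Step 2: at depth $L$, the hidden factors are affine in the key.** Fix $v$ and a forest of depth at most $L$. By Eq. (2),

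$$\mathrm{Cov}(y^i,y^j)=|A_{ij}\cap H|\,\bar v\bar v^\top+\sum_{U\subseteq A_{ij}}\Sigma_U=\Gamma_{ij}I_{n+1},$$

where $\Gamma_{ij}=\lambda\,|\{U\in\mathcal U:U\subseteq A_{ij}\}|$. Each $U$ contributes a positive semidefinite matrix to $\Gamma$, and $U=[K]$ contributes $\lambda I$. So $\Gamma$ is invertible.

For $r\in H$, let $(C_r)_{ij}=\mathbf 1[r\in A_{ij}]$. Then $\mathbb E[z^i_ry^j]=(C_r)_{ij}\bar v$. Define $a^i_r$ and $b^i_r$ by

$$a^i_r=\sum_j(C_r\Gamma^{-1})_{ij}\,y^j,\qquad z^i_r=\langle a^i_r,\bar v\rangle+b^i_r.\tag{4}$$

The residual $b$ is jointly Gaussian with $y$ and uncorrelated with it, hence independent of it. Its covariance is

$$\mathrm{Cov}(b_r,b_s)=\mathbf 1[r=s]\,C_r-(n+1)\,C_r\Gamma^{-1}C_s.$$

Neither this covariance nor $\Gamma$ depends on $v$, and the factors outside $H$ are independent of $(y,b)$. Hence the tuple $(y,a,b,(z_s)_{s\notin H})$ is independent of $v$.

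**Step 3: the generator.** Let $t_r=2^{4n}\Phi(z_r)-c_r$ be the offset of $z_r$ within its cell, and put $\tilde z_r=\Phi^{-1}(2^{-4n}(c_r+\tfrac12))$. Cells and offsets are independent and uniform. Independently of $v$, draw a pseudorandom function $F$ and a pseudorandom permutation $\pi$ of $\{0,1\}^{4nK}$.

Define $\rho(c)$ to be the record computed from Eq. (3) with the following replacements.

- Use $\tilde z$ in place of $z$.
- Take the randomness for $\xi_U$ from $F(U,c_U)$, where $c_U=(c_s)_{s\in U}$.
- Take the randomness for all $\alpha_r,e_r$ from $F(0,c)$.

Each uniform variable is generated as the midpoint of a dyadic interval specified by $4n$ bits. Gaussians are obtained by applying $\Phi^{-1}$ and the square root of the covariance. Arithmetic is accurate to $2^{-3n}$, so $g(c)=(\pi(c),\rho(c))$ is computable in polynomial time.

Choose a smooth $\chi_0:[0,1]\to[0,1]$ that vanishes near both endpoints and equals 1 on $[2^{-n},1-2^{-n}]$. With $\chi=\prod_r\chi_0(t_r)$, set

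$$f(z)=\big(\chi,\ \chi\,t,\ \chi\,g(c),\ (1-\chi)\,z\big).$$

This map is smooth inside each cell and equals $(0,0,0,z)$ near the cell boundaries, so it is $C^\infty$. It is also injective. If $\chi>0$, the output determines $t$ and $\pi(c)$, hence $z$. If $\chi=0$, the last block is $z$.

**Step 4: the real and ideal models are indistinguishable.** Define the ideal observation as $x^i=(1,t^i,u^i,\rho^i,0)$. Here the $u^i$ are fresh uniform strings and $t$ is an independent copy of the offset process. We claim that $(v,(c^i,x^i)_i)$ has computationally indistinguishable laws in the two models. This holds on every polynomial-size forest, including forests of dedicated pairs.

Except with negligible probability, $\chi=1$ at every vertex. The real experiment can then be simulated efficiently with oracle access to $F$ and $\pi$, so we may replace both by truly random maps.

Except with negligible probability, $c^i_U=c^j_U$ holds exactly when $U\subseteq A_{ij}$, for all $U\in\mathcal U$ and all $i,j$. In particular, the $c^i$ are distinct. On this event, the random bits are shared between vertices exactly as in Step 1. The strings $\pi(c^i)$ are within negligible total variation distance of independent uniform strings.

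Finally, extend every cell and every $4n$-bit seed by fresh random digits. This couples the real quantities with ideal ones, leaving the actual offsets $t$ independent of both. Except with negligible probability, all standard Gaussians involved have magnitude at most $\sqrt n$. For large $n$, they then differ from their discretizations by at most $2^{-3n}$.

The values in Eq. (3) thus differ by at most $\mathrm{poly}(n)2^{-3n}$, modulo 1 where relevant. Each ideal coordinate is uniform or is Gaussian with polynomial variance at least 1. Its rounding therefore changes with negligible probability. This proves the claim.

**Step 5: proof of part 1.** For $r\notin H$, the observation contains $c_r$, and we predict $\tilde z_r$.

Let $r\in H$. No $U\in\mathcal U$ is contained in $\{r\}$, so a dedicated pair shares none of the $\xi_U$. In the ideal model,

$$\mathbb E[z_r\,y]=\bar v\qquad\text{and}\qquad\mathbb E[y'_0\,y]=\bar v,$$

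where $y'_0$ is the leading coordinate of the second member of the pair. These are means of products of Gaussians with polynomial variance. The signs of empirical means over polynomially many samples recover $v$ except with negligible probability. Rounding $y$, or using $\tilde z_r$ for $z_r$, changes these means negligibly.

Given $v$, predict $n$ times the representative of $\lfloor\beta_r\rfloor_n-\langle\lfloor\alpha_r\rfloor_n,v\rangle$ in $[-\frac12,\frac12)$. Except with negligible probability, $|z_r|\le\sqrt n$ and $|e_r|\le1/(2n^2)$. The error is then at most $1/(2n)+\mathrm{poly}(n)2^{-n}$.

Being within $3/(4n)$ of $\tilde z_r$ can be checked efficiently from the cells. Step 4 therefore transfers the guarantee to the real generator.

**Step 6: proof of part 2.** Suppose a learner achieves $\mathrm{corr}_r(h)>3/n$ with non-negligible probability, for some $r\in H$. Add $n^4$ isolated test vertices to its forest, and let $\mathrm{avg}$ denote an average over them. By sub-Gaussian concentration,

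$$|\mathrm{avg}\ h(x^i)\tilde z^i_r|>2.5/n$$

with non-negligible probability. By Step 4, the same holds in the ideal model.

At a test vertex, Eq. (4) gives $z^i_r-b^i_r=\langle y^i,\bar v\rangle/\Gamma_{ii}$. These are independent centered Gaussians of variance $(n+1)/\Gamma_{ii}\le n^{-2}$. Their average magnitude is at most $1/n$ except with negligible probability. Hence the event

$$|\mathrm{avg}\ h(x^i)\lfloor b^i_r\rfloor_n|>1/n\tag{5}$$

has non-negligible probability.

Let $W$ contain the rounded test residuals and all the digits read from the observations, other than the ciphertexts. By Step 2, the encrypted values $z^i_s/n$ are affine in $v$, and their coefficients are, jointly with $W$, independent of $v$. Lemma B.2 lets us replace all ciphertexts by uniform bits. Event (5) is efficiently checkable, so it still has non-negligible probability.

After this replacement, the test residuals $b^i_r$ are independent centered Gaussians of variance at most 1. They are also independent of all observations and of $h$. So $|\mathrm{avg}\ h(x^i)b^i_r|>1/(2n)$ has probability at most $2e^{-n^2/8}$. Event (5) is therefore negligible, a contradiction. □

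## E PROOF OF COROLLARY 3.5

By Theorem 3.2, it suffices to decide when every $d(r)$ can be at most $L$. Let $\ell=\min\{L,\lfloor T/2\rfloor\}$.

**Necessity.** Choose isolating sets $J_r$ of size at most $L$. If $J_r\subseteq J_s$, then $\{s\}=A_{J_s}\subseteq A_{J_r}=\{r\}$. So the $J_r$ are distinct and form an antichain. Lubell's (1966) inequality for antichains gives $\sum_r\binom T{|J_r|}^{-1}\le1$. Each term is at least $\binom T\ell^{-1}$, so $K\le\binom T\ell$.

**Sufficiency.** Choose distinct $\ell$-subsets $J_r$ and set $S_r=[T]\setminus J_r$. Then $A_{J_r}=\{s:J_r\subseteq J_s\}=\{r\}$. □

## F PROOF OF PROPOSITION 4.1

**Step 1: the data.** For each $r$, draw $O(q^4\log(Kq/\delta))$ roots. With probability at least $1-\delta/2$, for every $r$, each value of $z_r$ has frequency within $1/(3q^2)$ of $1/q$ among its roots. Call a set of these roots *saturated* if it is a union of classes with equal $z_r$. The number of values in a saturated set is then $q$ times its frequency, rounded to the nearest integer.

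Attach many isolating paths to each root. Their far ends are independent samples from $Q_r(\cdot\mid z_r)$.

For each $r$, maintain a partition of its roots into saturated blocks. Each block owns as many names from $[q]$ as it has values, and the sets of names partition $[q]$. Initially there is one block.

**Step 2: answering a query.** Let $\eta=\gamma/(4q)$. Given $(r,\varphi)$, use fresh path ends to estimate

$$\mu_i(b)=\mathbb E[\varphi(x,b)\mid z_r=z^i_r]$$

for every root $i$ and name $b$. By Hoeffding's inequality, polynomially many ends make all estimates $\hat\mu_i(b)$ in the whole run $\eta$-accurate, with probability at least $1-\delta/2$.

Within each block, join $i$ and $j$ if $\|\hat\mu_i-\hat\mu_j\|_\infty\le2\eta$. Split the block into connected components. Roots with equal values are joined, so the components are saturated. Divide the block's names among them according to their numbers of values. Answer $q^{-1}\sum_b\hat\mu_{i(b)}(b)$, where $i(b)$ is any root in the block that now owns $b$.

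**Step 3: consistency.** At the end of the run, let $\pi_r$ map the values in each block bijectively to its names. Blocks are only refined, so $\pi_r$ also respects every earlier partition.

In Step 2, joined roots have true vectors within $4\eta$, and a component contains at most $q$ values. True vectors within a component thus differ by at most $4\eta(q-1)$. Each answer is therefore within $\eta+4\eta(q-1)\le\gamma$ of $\mathbb E\,\varphi(x,\pi_r(z_r))$. □

## G PROOF OF PROPOSITION 4.2

**Step 1: the test.** For each $h\in\mathcal G$, estimate to within $\epsilon$ its output frequencies and the probabilities $p_\tau(h)$ that it differs across a pair of type $\tau$. Hoeffding's inequality gives the stated sample size. Discard $h$ if some estimated frequency is below $3/(4q)$. Otherwise, let $\hat S(h)$ be the set of types whose estimate exceeds $3\epsilon$.

An $\epsilon$-accurate classifier for $r$ survives. It has $p_\tau\le2\epsilon$ for $\tau\notin S_r$ and $p_\tau\ge\frac12-2\epsilon$ for $\tau\in S_r$. So its estimated signature is $S_r$.

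**Step 2: every surviving signature contains a true one.** Let $h$ survive, and put $J=[T]\setminus\hat S(h)$. The claim is trivial if $J$ is empty. Otherwise, a union bound shows that $h$ differs across the ends of a $J$-path with probability at most $4T\epsilon$.

These ends are conditionally independent and identically distributed given $z_{A_J}$. For any probability vector $p$, we have $1-\max_bp_b\le1-\sum_bp_b^2$. Hence the conditional mode $\psi$ of $h(x)$ satisfies

$$\Pr[h(x)\ne\psi(z_{A_J})]\le4T\epsilon.$$

Every output of $h$ has probability at least $3/(4q)-\epsilon>4T\epsilon$, so $\psi$ is onto. Thus $A_J$ contains some $r$, which means that $S_r\subseteq\hat S(h)$.

**Step 3: selection.** By the antichain condition, the inclusion-minimal sets among the $\hat S(h)$ are exactly the true signatures. Keep one classifier for each. If $\hat S(h)=S_r$, then $A_J=\{r\}$, and the surjection $\psi:[q]\to[q]$ is a permutation. □

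## H PROOF OF THEOREM 4.3

**Step 1: sets with equal shared counts.** Put

$$m=\sum_{j\le L}\binom Tj,\qquad p=\lfloor m\log_2(K+1)\rfloor+1,\qquad n=\lfloor K/p\rfloor.$$

For large $K$ we have $K^{\epsilon/2}\le n\le K$, so efficiency in $K$ and in $n$ coincide. Choose disjoint groups $G_1,\dots,G_n$ of $p$ factors each. Since $2^p>(K+1)^m$, each $G_k$ has distinct subsets $P_k^+$ and $P_k^-$ with

$$|P_k^+\cap A_J|=|P_k^-\cap A_J|\qquad\text{for all }|J|\le L.\tag{6}$$

Taking $J=\varnothing$ shows that they have equal size, so both are nonempty. These sets are public.

**Step 2: the generator and part 1.** Draw $v\in\{\pm1\}^n$ uniformly and let $P(v)=\bigcup_kP_k^{v_k}$. Define

$$y=\sum_{r\in P(v)}z_r,\qquad\beta_r=\langle\alpha_r,v\rangle+e_r+\frac{z_r}4\bmod1,$$

and let $f(z)=\big(y,(\lfloor\alpha_r\rfloor_n,\lfloor\beta_r\rfloor_n)_{r\in[K]}\big)$. The variables $\alpha_r,e_r$ are generated from a pseudorandom function of $z$, as in Appendix D. We clip each $e_r$ to $[-\frac18,\frac18]$.

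For large $n$, the representative of $\lfloor\beta_r\rfloor_n-\langle\lfloor\alpha_r\rfloor_n,v\rangle$ in $[-\frac12,\frac12)$ always has sign $z_r$. So $f$ is injective, and $v$ gives an exact decoder.

The query $\mathbb E[yz_r/K]$ equals $\mathbf 1[r\in P(v)]/K$, and relabeling changes only its sign. These $K$ queries at tolerance $1/(3K)$ reveal $P(v)$, hence $v$.

**Step 3: the factors are affine in the key.** Consider a tree whose set of types is $J$, with $|J|\le L$. Its factor processes are independent, and the law of process $r$ depends only on the pattern $J\setminus S_r$. For $I\subseteq J$, the number of factors in a set $P$ with pattern $I$ is

$$\sum_{I\subseteq I'\subseteq J}(-1)^{|I'\setminus I|}\,|P\cap A_{I'}|.$$

By Eq. (6), these numbers agree for $P_k^+$ and $P_k^-$. Fix a permutation $\sigma_{J,k}$ of $G_k$ that preserves patterns and maps $P_k^-$ onto $P_k^+$.

Draw a latent process $z^\circ$ on the tree, independently of $v$. For $r\in G_k$, set at every vertex

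$$z_r=\frac{1+v_k}2\,z^\circ_r+\frac{1-v_k}2\,z^\circ_{\sigma_{J,k}(r)},$$

and set $z_r=z_r^\circ$ outside the groups. For every $v$, this permutes processes that have the same law, so $z$ has the correct distribution. Moreover,

$$y=\sum_{r\in P^+}z^\circ_r,\qquad\text{where }P^+=\bigcup_kP_k^+.$$

Thus $y$ depends only on $z^\circ$. Two vertices of the tree have equal $z$ exactly when they have equal $z^\circ$. Apply this construction independently to every tree.

**Step 4: proof of part 2.** Suppose that, with non-negligible probability, a learner has $\mathrm{corr}_r(h)>3/\sqrt n$ for some $r$. Add $n^3$ isolated test vertices. By Hoeffding's inequality, the event

$$\max_r|\mathrm{avg}\ h(x^i)z^i_r|>2/\sqrt n\tag{7}$$

has non-negligible probability. It is efficiently checkable, so this remains true when the pseudorandom function is replaced by a random one.

Equal latent vectors in different trees have negligible probability, and clipping and discretization have negligible effect. We may therefore give fresh ciphertexts to each distinct latent vector in each tree.

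All test vertices use the same permutation in Step 3, namely the one for $J=\varnothing$. So Event (7) is unchanged if $z$ is replaced by $z^\circ$. Apply Lemma B.2 with $W=z^\circ$ to replace the ciphertexts by uniform bits. The event still has non-negligible probability.

Each test observation now consists of $y$ and independent bits. For $r\notin P^+$ we have $\mathbb E[z^\circ_r\mid y]=0$. For $r\in P^+$, symmetry gives $\mathbb E[z^\circ_r\mid y]=y/|P^+|$. Since $|P^+|\ge n$, every fixed $h$ satisfies

$$|\mathbb E[h(x)z^\circ_r]|\le\frac{\mathbb E|y|}{|P^+|}\le\frac1{\sqrt n}.$$

Hoeffding's inequality now bounds the probability of the event by $2Ke^{-n^2/2}$, a contradiction. Finally, $3/\sqrt n\le3K^{-\epsilon/4}$. □
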